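# Optimal eigenvalue rigidity over all orderings for truncations of random unitary matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the eigenvalues of an $m\times m$ truncation of a Haar-distributed $n\times n$ unitary matrix, with $m/n$ bounded away from $1$. We show that under any deterministic Borel linear order on the plane, the $p$th eigenvalue has variance at least of order $q^{1/4}/n$, where $q=\min\{p,m+1-p\}$. An order built from the Hilbert curve attains this bound for all $p$ at once, improving on the bound $\sqrt{p\log(p+1)}/n$ of Meckes and Stewart for the spiral order. When $m/n$ converges and $p/m\to\tau\in(0,1)$, we find the sharp constant and show that the most concentrated limit law has density proportional to $e^{-c|z|^4}$. The results also hold for the complex Ginibre ensemble.

## 1. Introduction

Let $U_m$ be the top-left $m\times m$ corner of a Haar-distributed matrix in $\mathbb U(n)$, and put $\alpha=m/n$. We work with $X=\sqrt n\,U_m$, whose eigenvalues have spacing of order one. We also allow $n=\infty$ and $\alpha=0$, in which case $X$ has independent standard complex Gaussian entries (the Ginibre ensemble). The eigenvalues of $X$ roughly fill the disc $D=\{|z|\le\sqrt m\}$. After division by $\sqrt m$, their empirical distribution is close to the measure $\mu_\alpha$ on the open unit disc $\mathbb D$ with density
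$$g_\alpha(x)=\frac{1-\alpha}{\pi(1-\alpha|x|^2)^2};$$
see Petz and Réffy [PR]. We assume throughout that $\alpha\le1-\delta$ for a fixed $\delta\in(0,1)$. Positive constants $c,C$ depend only on $\delta$ and may change at each occurrence.

To speak of an individual eigenvalue, one needs an order on $\mathbb C$. The spiral order of Meckes and Meckes [MM] cuts the plane into annuli of width of order one, and compares points first by annulus and then by argument. Meckes and Stewart [MS] proved concentration inequalities for this order. In our normalization, they obtained the following consequence.

**Theorem 1** (E. Meckes and K. Stewart). *Let $\alpha\in(\delta,1-\delta)$, and list the eigenvalues $\lambda_1,\dots,\lambda_m$ of $X$ in the spiral order. For $2\le p\le m-C_\alpha\sqrt{m\log(m+1)}$,*
$$\operatorname{Var}(\lambda_p)\le C_\alpha\sqrt{p\log(p+1)}.$$

(The definition printed in [MS] compares exact moduli. We read it as comparing annuli, as the proofs there do. Our lower bounds apply to both readings.)

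For Ginibre matrices, the tail bounds of [MM] give the same estimate without the logarithm. The spiral, however, is only one choice of order. In this paper we determine how much rigidity the best choice can give.

By an *order* we mean a deterministic linear order $\prec$ on $\mathbb C$ for which $\{(w,z):w\prec z\}$ is a Borel set. It may depend on $m$, on $n$ and on the index under study. Given an order, we write $\lambda_1\prec\dots\prec\lambda_m$ for the eigenvalues of $X$.

Any Borel set can be an initial segment of an order, so we begin with the counting function of an arbitrary set. Let $\mathcal N_A$ be the number of eigenvalues in $A$, and let $\nu(A)=\mathbb E\mathcal N_A$.

**Theorem 2.** *Let $A\subseteq\mathbb C$ be a Borel set with $v=\min\{\nu(A),m-\nu(A)\}\ge1$. Then $\operatorname{Var}(\mathcal N_A)\ge c\sqrt v$. Moreover, for $1\le t\le cv$ and either choice of sign,*
$$\mathbb P\big[\pm(\mathcal N_A-\nu(A))\ge t\big]\ge\frac14\exp\left[-C\left(\frac{t^2}{\sqrt v}+\frac{t^3}{v}\right)\right].$$

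We turn next to individual eigenvalues. For $1\le p\le m$, put
$$q=\min\{p,m+1-p\},\qquad \Phi_q(s)=\frac{s^4}{\sqrt q}+\frac{s^6}{q+s^2}.$$
The function $\Phi_q(s)$ is of order $s^4/\sqrt q$ for $s\le q^{1/4}$, of order $s^6/q$ for $q^{1/4}\le s\le q^{1/2}$, and of order $s^4$ for larger $s$.

**Theorem 3.** *For every order and every $1\le p\le m$, the eigenvalue $\lambda_p$ has a density bounded by $Cq^{-1/4}$. For every $a\in\mathbb C$ and $0<s\le c\sqrt m$,*
$$\mathbb P\big[|\lambda_p-a|\ge s\big]\ge c\exp[-C\Phi_q(s)].$$

A single order matches this tail bound in all three regimes, as long as the deviation does not reach the edge. Let $d(z)$ denote the distance from $z$ to $\partial D$.

**Theorem 4.** *There are an order and predicted locations $\tilde\lambda_1,\dots,\tilde\lambda_m\in D$ such that, for every $p$, when $0<s\le d(\tilde\lambda_p)$,*
$$\mathbb P\big[|\lambda_p-\tilde\lambda_p|\ge s\big]\le C\exp[-c\Phi_q(s)],$$
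*and when $s>d(\tilde\lambda_p)$,*
$$\mathbb P\big[|\lambda_p-\tilde\lambda_p|\ge s\big]\le C\exp\big[-c\min\{\Phi_q(s),s^2\}\big].$$
*For $r\ge1$, at most $Cr\sqrt m$ indices satisfy $d(\tilde\lambda_p)\le r$. Furthermore,*
$$\mathbb E\max_{1\le p\le m}|\lambda_p-\tilde\lambda_p|^2\le Cm^{1/4}.$$

For example, suppose that $m$ and $q$ are proportional to $n$, and return to the unscaled matrix $U_m$. Theorem 1 locates the $p$th eigenvalue to within $n^{-1/4}(\log n)^{1/4}$. Theorem 4 locates all the eigenvalues simultaneously to within order $n^{-3/8}$, with no logarithm. By Theorem 3, no order does better even for the one index $p$. In particular, no order reaches the eigenvalue spacing $n^{-1/2}$. It matters here that the order is deterministic: for Ginibre matrices, a transport adapted to the spectrum does reach the spacing on average [Jal].

The two theorems determine the optimal variance at every index.

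**Corollary 5.** *For every order and every $p$, $\operatorname{Var}(\lambda_p)\ge cq^{1/4}$. For the order of Theorem 4 and every $p$, $\operatorname{Var}(\lambda_p)\le Cq^{1/4}$.*

When $q$ is proportional to $m$, the extremal problem can be solved to leading order. For $E\subseteq\mathbb C$, let $\operatorname{Per}_\alpha(E)=\int_{\mathbb D}\sqrt{g_\alpha}\,d|\nabla\mathbf 1_E|$ be the weighted perimeter of $E$ inside $\mathbb D$. Define the isoperimetric profile
$$I_\alpha(\tau)=\inf\{\operatorname{Per}_\alpha(E):\mu_\alpha(E)=\tau\},\qquad 0<\tau<1.$$
Let $Z$ be a complex random variable with density $\sqrt2\,\pi^{-3/2}e^{-|z|^4/2}$.

**Theorem 6.** *Suppose that $m\to\infty$, $m/n\to\alpha\in[0,1)$ and $p/m\to\tau\in(0,1)$. Define $\kappa>0$ by $\kappa^2=(1-\alpha)\sqrt{2I_\alpha(\tau)/\pi}$. For any sequence of orders, any $r>0$ and any Borel sets $B_m$ of area at most $\pi r^2m^{1/4}$,*
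$$\limsup\mathbb P[\lambda_p\in B_m]\le\mathbb P[|\kappa Z|\le r].$$
*There are orders (depending on $p$) and points $a_m$ for which $m^{-1/8}(\lambda_p-a_m)\to\kappa Z$ in total variation. Moreover,*
$$\lim\, m^{-1/4}\inf_\prec\operatorname{Var}(\lambda_p)=\frac{2(1-\alpha)}{\pi}\sqrt{I_\alpha(\tau)}.$$

A diameter is the shortest cut that bisects a Euclidean disc, so $I_0(1/2)=2/\sqrt\pi$. The least possible variance of the median Ginibre eigenvalue is therefore asymptotic to $2^{3/2}\pi^{-5/4}m^{1/4}$.

The passage from counting functions to ordered eigenvalues follows [Gus, MM, MS]. Sorting along the Hilbert curve is a standard device in numerical work; see, e.g., [GC]. We know of no earlier lower bound valid for all orders.

For fixed macroscopic sets, the counting variance is known to be governed by the perimeter. See [Rid, CE], the treatment of Borel sets in the bulk in [MMO] and the references there, and [CEK] for matrices with independent entries. The exponents in Theorem 2 are those predicted in [JLM] and proved for Ginibre discs in [Shi, FL]. For the infinite Ginibre kernel, discs are known to be extremal in related spectral problems [DP, NT]. What we need is a finite-$m$ estimate that is uniform over all sets, including sets that meet the edge or have microscopic structure. Its proof combines the extremal characterization of the correlation kernel, used in this subject by Berman [Ber], with a sub-mean value inequality. A related use of subharmonicity, for localization operators on squares, appears in [Kul].

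## 2. Means and Variances

Put $N=n-m$. Let $\omega(z)=(1-|z|^2/n)^{N-1}$ for $|z|<\sqrt n$, and $\omega(z)=0$ otherwise. The eigenvalues of $X$ have joint density proportional to $\prod_{i<j}|z_i-z_j|^2\prod_i\omega(z_i)$; see [ZS, PR]. They form the determinantal process associated with the polynomials of degree less than $m$ in $L^2(\omega)$. Its kernel with respect to area is
$$K(z,w)=\frac{1-\alpha}{\pi}\sqrt{\omega(z)\omega(w)}\sum_{j=0}^{m-1}\binom{N+j}{j}\left(\frac{z\bar w}{n}\right)^j.$$
For $n=\infty$, formulas are read as their limits, so that $\omega(z)=e^{-|z|^2}$ and binomial variables become Poisson. The density of $\nu$ is $\rho(z)=K(z,z)$.

Let $L$ be the same kernel with the sum extended over all $j\ge0$. Then $K$, $L$ and $L-K$ are kernels of orthogonal projections. Summing the series gives $L(z,z)=g_\alpha(z/\sqrt m)$ and, for $|z|,|w|<\sqrt n$,
$$|L(z,w)|^2=\frac{(1-\alpha)^2}{\pi^2|1-z\bar w/n|^4}\left(1-\frac{|z-w|^2}{n|1-z\bar w/n|^2}\right)^{N-1}.\tag{1}$$

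We write $|A|$ for area, $B(z,r)$ for an open disc, and $\sigma(A)^2=\operatorname{Var}(\mathcal N_A)$. Since $K$ is a projection,
$$\sigma(A)^2=\int_A\int_{A^c}|K(z,w)|^2\,dw\,dz\le\nu(A).\tag{2}$$
By the triangle inequality in $L^2$,
$$|\sigma(A)-\sigma(A')|\le\sqrt{\nu(A\setminus A')}+\sqrt{\nu(A'\setminus A)}.\tag{3}$$

We also use [HKPV, Theorem 7]. For the determinantal process associated with a finite-dimensional subspace of $L^2(\omega)$, it says that $\mathcal N_A$ is distributed as a sum of independent Bernoulli variables. Their means $\beta_j$ are the eigenvalues of the form $f\mapsto\int_A|f|^2\omega$ on that subspace.

**Lemma 7.**

(a) *We have $|\rho(z)-\mathbf 1_D(z)L(z,z)|\le Ce^{-cd(z)^2}$. Also $\rho\le C$ on $\mathbb C$, and $\rho\ge c$ on $D$.*

(b) *For all $w$, $|L(z,w)|\le Ce^{-c|z-w|^2}$ if $z\in D$, and $|K(z,w)|\le Ce^{-c|z-w|^2}$ if $z\in\frac12D$.*

(c) *For all $z$ and $r\ge0$,*
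$$\int_{|w-z|\ge r}|K(z,w)|^2\,dw\le C\mathbf 1_D(z)e^{-cr^2}+Ce^{-cd(z)^2}.$$

(d) *If $A\subseteq D^c$, then $\sigma(A)^2\ge c\nu(A)$.*

*Proof.* (a) For $|z|<\sqrt n$, let $Y_z\sim\operatorname{Binom}(n,|z|^2/n)$. The relation between negative binomial and binomial tails gives
$$\rho(z)=L(z,z)\,\mathbb P[Y_z\le m-1].$$
Chernoff's inequality bounds the tail of $Y_z$ beyond a level $y$, on either side of the mean, by $e^{-(\sqrt y-|z|)^2}$. This proves the first estimate on $D$. Outside $D$, we use $\binom nj\le\delta^{-2}\binom{n-2}{j}$ for $j<m$ to absorb the factor $(1-|z|^2/n)^{-2}$:
$$\rho(z)\le C\,\mathbb P[\operatorname{Binom}(n-2,|z|^2/n)\le m-1]\le C\,\mathbb P[Y_z\le m+1]\le Ce^{-cd(z)^2}.$$
In particular, $\rho\le C$ everywhere.

A centered random variable $W$ takes each sign with probability at least $(\mathbb EW^2)^2/(4\mathbb EW^4)$. Since $Y_{\sqrt m}$ has mean $m$ and variance $m(1-\alpha)\ge\delta$,
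$$\mathbb P[Y_{\sqrt m}<m]\ge c,\qquad\mathbb P[Y_{\sqrt m}>m]\ge c.\tag{4}$$
The first inequality and monotonicity in $|z|$ give $\rho\ge c$ on $D$.

(b) For $z\in D$ and $|w|<\sqrt n$, we have $1-\sqrt\alpha\le|1-z\bar w/n|\le2$. The bound on $L$ thus follows from (1). Now let $z\in\frac12D$. If $w\in D$, Cauchy–Schwarz and (a) give $|(L-K)(z,w)|\le Ce^{-cm}$, which suffices. If $w\notin D$, use $|K(z,w)|\le L(|z|,|w|)$ and $|z-w|\le3(|w|-|z|)$.

(c) For $z\notin D$, the integral is at most $\rho(z)$. For $z\in D$, combine (a) and (b) with $\int|(L-K)(z,w)|^2dw=L(z,z)-\rho(z)$.

(d) The form associated with $D^c$ is diagonal in the monomials. Its eigenvalues are the incomplete beta integrals
$$\mathbb P[\operatorname{Binom}(N+j,\alpha)\le j]\le\mathbb P[Y_{\sqrt m}\le m]\le1-c,\qquad 0\le j<m,$$
where the last step is (4). Hence $\beta_j\le1-c$ for any $A\subseteq D^c$, and $\sigma(A)^2=\sum\beta_j(1-\beta_j)\ge c\nu(A)$. ∎

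We next study how the mean of $\mathcal N_A$ responds to an exponential tilt. Fix $A$, and let $\mathbb P_\theta$ be the probability measure proportional to $e^{\theta\mathcal N_A}\mathbb P$. Put
$$S_A(\theta)=\mathbb E_\theta\mathcal N_A-\nu(A).$$
Since there are exactly $m$ eigenvalues, $S_A(-\theta)=-S_{A^c}(\theta)$. Under the tilt, $\mathcal N_A$ is a Bernoulli sum with means $\beta_je^\theta/(1-\beta_j+\beta_je^\theta)$. It follows that
$$e^{-|\theta|}\sigma(A)^2\le S_A'(\theta)=\operatorname{Var}_\theta(\mathcal N_A)\le e^{|\theta|}\sigma(A)^2.\tag{5}$$
Let $\rho_\theta$ be the intensity of the eigenvalues under $\mathbb P_\theta$. Put $\eta=\delta/4$ and $D^+=(1+\eta)D$.

**Lemma 8.** *Let $\theta\ge0$. Then $\rho_\theta\ge\rho$ on $A$ and $\rho_\theta\le\rho$ on $A^c$, so that*
$$S_A(\theta)=\int(\rho_\theta-\rho)_+=\int_{A^c}(\rho-\rho_\theta).\tag{6}$$
*For $z\notin A$,*
$$\rho(z)-\rho_\theta(z)\le e^\theta\int_A|K(z,w)|^2\,dw.\tag{7}$$
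*If $z\notin A$ and $B=B(z,r)\subseteq D^+$, then*
$$\rho_\theta(z)\le\exp\left[Cr^2-\theta\frac{|A\cap B|}{|B|}\right]\frac1{|B|}\int_B\rho_\theta.\tag{8}$$

*Proof.* The tilted process is the determinantal process with weight $\omega_\theta=e^{\theta\mathbf 1_A}\omega$. If $(f_j)$ is an orthonormal basis of the polynomials of degree less than $m$ in $L^2(\omega_\theta)$, then
$$\rho_\theta(z)=\omega_\theta(z)\sum_j|f_j(z)|^2=\omega_\theta(z)\sup_{\deg f<m}\frac{|f(z)|^2}{\int|f|^2\omega_\theta}.$$
The first claim follows from $\omega\le\omega_\theta\le e^\theta\omega$. Both intensities have total mass $m$, which gives (6).

For (7), we may assume $\rho(z)>0$. Choose $f$ with $f\sqrt\omega=K(\cdot,z)$, and let $h$ be the integral in (7). Then
$$\rho_\theta(z)\ge\frac{\rho(z)^2}{\rho(z)+(e^\theta-1)h}\ge\rho(z)-e^\theta h.$$

On $D^+$ we have $|z|^2/n\le1-\delta/2$, so $\Delta\log\omega\ge-C$. Since $\log\sum|f_j|^2$ is subharmonic, the function $\log\rho_\theta-\theta\mathbf 1_A$ has Laplacian at least $-C$ there. Its value at $z$ therefore exceeds its average over $B$ by at most $Cr^2$. Jensen's inequality now gives (8). ∎

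By (8), the tilt removes eigenvalues from every point of $A^c$ near which $A$ has substantial density. The next lemma shows that there are many such points. It uses the map $\psi(x)=x\|x\|_\infty/|x|$ from the square $\Sigma=[-\sqrt m,\sqrt m]^2$ onto $D$, which is bi-Lipschitz with absolute constants.

**Lemma 9.** *There is an absolute constant $c_0>0$ with the following property. Let $A$ be Borel, $b=\min\{|D\cap A|,|D\setminus A|\}$ and $0<\ell\le\sqrt m$. Let $W$ be the set of $z\in D\setminus A$ such that $|A\cap B(z,r)|>c_0|B(z,r)|$ for some $r\le\ell$. Then $|W|\ge c\min\{b,\ell\sqrt b\}$.*

*Proof.* Put $E=\psi^{-1}(A\cap D)$ and $b'=\min\{|E|,|\Sigma\setminus E|\}\ge cb$. Divide $\Sigma$ into a grid of squares with side comparable to a small multiple of $\ell$. Suppose that $Q,Q'$ are equal or adjacent squares of the same size, no larger than the grid squares, and that $E$ has density at least $1/8$ in $Q'$. For a suitable $c_0$, this implies $\psi(Q\setminus E)\subseteq W$.

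Call a grid square *heavy* if $E$ has density at least $1/2$ in it, and *light* otherwise. There are three cases.

(A) The heavy squares contain at least $b'/2$ of the area of $\Sigma\setminus E$. That part is mapped into $W$, so $|W|\ge cb$.

(B) The light squares contain at least $b'/2$ of the area of $E$. Almost every point of that part lies in a dyadic subsquare where $E$ has density in $[1/8,1/2)$. Indeed, by the Lebesgue density theorem there is a largest dyadic subsquare around the point with density at least $1/2$, and we take its parent. The maximal subsquares $Q$ with density in $[1/8,1/2)$ are disjoint. Each satisfies $|Q\setminus E|\ge|Q\cap E|$ and $\psi(Q\setminus E)\subseteq W$. Again $|W|\ge cb$.

(C) Otherwise, the heavy squares and the light squares each have total area at least $b'/2$. The edge-isoperimetric inequality in the square grid [BL] says that two complementary sets with at least $k$ vertices each are joined by at least $c\sqrt k$ edges. So at least $c\sqrt b/\ell$ light squares have a heavy neighbor. Each contributes area at least $c\ell^2$ to $W$. ∎

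**Lemma 10.** *Let $A$ be Borel with $v=\min\{\nu(A),\nu(A^c)\}\ge1$. Then $\sigma(A)^2\ge c\sqrt v$. If $0<t\le cv$ and $\theta\ge C(t/\sqrt v+t^2/v)$, then $S_A(\theta)\ge t$ and $S_A(-\theta)\le-t$.*

*Proof.* By the symmetry between $A$ and $A^c$, it is enough to prove the variance bound and
$$S_A(\theta)\ge c\min\{\theta\sqrt v,\sqrt{\theta v},v\},\qquad\theta\ge0.\tag{9}$$

Suppose first that $\nu(A\cap D)\le\varepsilon\nu(A)$, where $\varepsilon$ is a small constant. By (3) and Lemma 7(d),
$$\sigma(A)\ge\big(\sqrt{c(1-\varepsilon)}-\sqrt\varepsilon\big)\sqrt{\nu(A)}\ge c\sqrt v.$$
Then (5) gives $S_A(\theta)\ge cv\min\{\theta,1\}$, and both claims hold. The same argument applies if $\nu(A^c\cap D)\le\varepsilon\nu(A^c)$, since $\sigma(A)=\sigma(A^c)$.

In the remaining case, $|D\cap A|$ and $|D\setminus A|$ are both at least $cv$. Apply Lemma 9 with $\ell=\min\{c\sqrt\theta,\eta\sqrt m\}$, where $c$ is so small that $C\ell^2\le c_0\theta/2$ in (8). Let $M$ be the Hardy–Littlewood maximal function of $(\rho_\theta-\rho)_+$. By (8),
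$$\rho_\theta(z)\le e^{-c_0\theta/2}(C+M(z)),\qquad z\in W.$$
Recall that $\rho\ge c$ on $D$. Thus there is a constant $\theta_0$ such that, for $\theta\ge\theta_0$, every $z\in W$ satisfies either $M(z)>1$ or $\rho(z)-\rho_\theta(z)\ge c$. By (6), the weak type maximal inequality and Markov's inequality, each alternative holds on a set of area at most $CS_A(\theta)$. Since $v\le m$,
$$S_A(\theta)\ge c|W|\ge c\min\{v,\sqrt{\theta v}\},\qquad\theta\ge\theta_0.$$
At $\theta=\theta_0$, this and (5) give $\sigma(A)^2\ge c\sqrt v$. The lower bound in (5) then gives (9) for $\theta\le\theta_0$. ∎

For Theorem 6 we need the exact asymptotics of the least counting variance. The proof follows the method of Bourgain, Brezis and Mironescu [BBM] and Ponce [Pon] for nonlocal approximations of perimeter, with an additional estimate at the edge.

**Lemma 11.** *Under the assumptions of Theorem 6,*
$$\lim\, m^{-1/2}\inf\{\sigma(A)^2:\nu(A)=p\}=\frac{I_\alpha(\tau)}{2\pi}.$$

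*Proof.* Write $\varepsilon=m^{-1/2}$ and $g=g_\alpha$, with $\alpha$ the limiting ratio. By Lemma 7(a), $\rho(x/\varepsilon)\to g\mathbf 1_{\mathbb D}$ in $L^1(\mathbb C)$. By (1), Lemma 7(a) and Cauchy–Schwarz for $L-K$,
$$k_m(x,h):=|K(x/\varepsilon,x/\varepsilon+h)|^2\longrightarrow k(x,h):=g(x)^2e^{-\pi g(x)|h|^2}$$
locally uniformly on $\mathbb D\times\mathbb C$. The same holds with $L$ in place of $K$. For every unit vector $e$,
$$\frac12\int k(x,h)\,|h\cdot e|\,dh=\frac{\sqrt{g(x)}}{2\pi}.\tag{10}$$

*Lower bound.* Take sets $A_m$ with $\nu(A_m)=p$ such that $\varepsilon\sigma(A_m)^2$ has a finite limit along a subsequence. Put $\chi_m(x)=\mathbf 1_{A_m}(x/\varepsilon)$. By (2),
$$\varepsilon\sigma(A_m)^2=\frac12\iint\frac{|\chi_m(x+\varepsilon h)-\chi_m(x)|}{\varepsilon}\,k_m(x,h)\,dx\,dh.\tag{11}$$
Let $\tilde\chi_m$ be a mollification of $\chi_m$ at scale $\varepsilon$. Then
$$|\tilde\chi_m-\chi_m|(x)+\varepsilon|\nabla\tilde\chi_m|(x)\le C\int_{|h|\le1}|\chi_m(x+\varepsilon h)-\chi_m(x)|\,dh.$$
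By (11), the right side has integral $O(\varepsilon)$ over each compact subset of $\mathbb D$. Rellich's theorem gives a further subsequence along which $\chi_m$ converges in $L^1(\mathbb D)$. The limit is the indicator of a set $E$ of locally finite perimeter, and $\mu_\alpha(E)=\tau$.

For fixed $h$, the difference quotients in (11) converge to $h\cdot\nabla\mathbf 1_E$ as distributions on $\mathbb D$. Test them against smooth compactly supported functions bounded in modulus by $k(\cdot,h)$. This shows that the lower limit of the $x$-integral is at least $\int_{\mathbb D}k(x,h)\,d|h\cdot\nabla\mathbf 1_E|$. By Fatou's lemma and (10), the limit of (11) is at least $\operatorname{Per}_\alpha(E)/2\pi\ge I_\alpha(\tau)/2\pi$.

*Upper bound.* We first show that every bounded open set $P$ with polygonal boundary satisfies
$$\limsup\,\varepsilon\sigma(\sqrt mP)^2\le\frac{\operatorname{Per}_\alpha(P)}{2\pi}.\tag{12}$$
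Put $A=\sqrt mP$ and fix a small $b>0$. Split the outer integral in (2) into three parts.

(A) Points with $\operatorname{dist}(z,\partial A)\ge b\sqrt m$ contribute at most $2/b^2$. Indeed, the diagonal entries of $X$ are uncorrelated and have variance one, so
$$\iint|z-w|^2|K(z,w)|^2\,dz\,dw=2\operatorname{Var}(\operatorname{tr}X)=2m.$$

(B) For the remaining points with $|z|>(1-b)\sqrt m$, apply Lemma 7(c) with $r=\operatorname{dist}(z,\partial A)$. They contribute at most $C(l_1+l_2)\sqrt m+o(\sqrt m)$. Here $l_1$ is the length of $\partial P\cap\{1-b\le|x|\le1\}$, and $l_2$ is the length of the part of $\partial\mathbb D$ within $b$ of $\partial P$. Both tend to zero with $b$, because $\partial P\cap\partial\mathbb D$ is finite.

(C) For points with $|z|\le(1-b)\sqrt m$, Lemma 7(a) lets us replace $K$ by $L$ with an exponentially small error in $L^2(dz\,dw)$. The measure $\varepsilon^{-1}\mathbf 1_P(x)\mathbf 1_{P^c}(x+\varepsilon h)\,dx$ has mass at most $|h|\operatorname{length}(\partial P)$. It converges weakly to $(h\cdot e(x))_+$ times arc length on $\partial P$, where $e(x)$ is the outer normal. By Lemma 7(b), dominated convergence and (10), this part contributes at most $\sqrt m\,(\operatorname{Per}_\alpha(P)/2\pi+o(1))$.

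Letting $b\to0$ proves (12).

Now let $E\subseteq\mathbb D$ satisfy $\mu_\alpha(E)=\tau$ and $\operatorname{Per}_\alpha(E)<\infty$. Extend $E$ to $\{|x|<2\}$ by inversion in the unit circle. The inner and outer traces agree, so the perimeter measure of the extension gives no mass to the circle. A bounded set of finite perimeter is an $L^1$ limit of polygonal sets whose perimeter measures converge weakly [Mag, Chapter 13]. Hence there are polygonal sets $P$ with $\mu_\alpha(P\triangle E)$ and $|\operatorname{Per}_\alpha(P)-\operatorname{Per}_\alpha(E)|$ arbitrarily small.

It remains to make the mean exactly $p$. Given $r>0$, choose discs $B_1,B_2\subseteq\mathbb D$ of radius at most $r$ with $|B_1\setminus E|>0$ and $|B_2\cap E|>0$. If $P$ is close enough to $E$, then $\mu_\alpha(P\setminus B_2)<\tau<\mu_\alpha(P\cup B_1)$. By continuity, for large $m$ we obtain a set of $\nu$-measure exactly $p$ by adding to $\sqrt mP$, or deleting from it, a disc $B\subseteq D$ of radius at most $r\sqrt m$. By (2) and Lemma 7(c), this raises the variance by at most $\sigma(B)^2\le Cr\sqrt m$. Since $r$ and $E$ are arbitrary, the lemma follows. ∎

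## 3. Concentration

We use the following classical facts. Part (a) is Bernstein's inequality, part (b) is due to Platonov (see [Pit]), and part (c) is from [Dar, JS]. Let $\varphi$ be the standard normal density.

**Theorem 12.** *Let $Y$ be a finite sum of independent Bernoulli variables, with mean $y$ and variance $\varsigma^2$.*

(a) *For $t>0$, $\mathbb P[|Y-y|\ge t]\le2\exp[-t^2/(2\varsigma^2+t)]$.*

(b) *If $\varsigma>0$, then $|\varsigma\,\mathbb P[Y=k]-\varphi((k-y)/\varsigma)|\le C/\varsigma$ for every integer $k$, with $C$ absolute.*

(c) *If $y$ is an integer, then it is a median and a mode of $Y$. In particular, by Chebyshev's inequality, $\mathbb P[Y=y]\ge c/(1+\varsigma)$.*

*Proof of Theorem 2.* The variance bound is in Lemma 10. Let $k=\lceil\nu(A)+t\rceil$. By the same lemma, there is $0<\theta\le C(t/\sqrt v+t^2/v)$ with $\mathbb E_\theta\mathcal N_A=k$. By Theorem 12(c), the event $\mathcal E=\{\mathcal N_A\ge k\}$ has $\mathbb P_\theta[\mathcal E]\ge1/2$.

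By Jensen's inequality, the relative entropy of $\mathbb P_\theta$ with respect to $\mathbb P$ is at most $\theta S_A(\theta)\le2\theta t$. The entropy inequality therefore gives
$$\mathbb P_\theta[\mathcal E]\log\frac1{\mathbb P[\mathcal E]}\le2\theta t+\log2,$$
so $\mathbb P[\mathcal E]\ge\frac14e^{-4\theta t}$. For the other sign, replace $A$ by $A^c$. ∎

We now express the law of $\lambda_p$ through counting functions. Given an order, put
$$F(z)=\nu\{w:w\prec z\},\qquad A_u=\{F\le u\}\quad(0\le u\le m).$$
For $z$ with $\rho(z)>0$, let $\mathbb P^z$ be the law of the other $m-1$ eigenvalues given an eigenvalue at $z$. For a fixed set $A$, let $\mathbb P^z_\theta$ be its tilt by $e^{\theta\mathcal N_A}$.

**Lemma 13.** *For every order, $\nu(A_u)=u$, and almost surely $F(\lambda_1)<\dots<F(\lambda_m)$. The density of $\lambda_p$ is*
$$f_p(z)=\rho(z)\,\mathbb P^z\big[\mathcal N_{A_{F(z)}}=p-1\big].\tag{13}$$
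*For every Borel set $A$ and every real $\theta$,*
$$0\le\mathbb E_\theta\mathcal N_A-\mathbb E^z_\theta\mathcal N_A\le1,\qquad|\operatorname{Var}^z(\mathcal N_A)-\sigma(A)^2|\le1.\tag{14}$$

*Proof.* Independent points $w_0,\dots,w_k$ with law $\nu/m$ are almost surely distinct, and $w_0$ is the largest with probability $1/(k+1)$. Thus $\mathbb E(F(w_0)/m)^k=1/(k+1)$ for all $k$, and $F(w_0)$ is uniform on $[0,m]$.

The joint law of the eigenvalues is absolutely continuous with respect to $\nu^{\otimes m}$, so their $F$-values are almost surely distinct. Since $F$ is nondecreasing for $\prec$, these values are increasing. Formula (13) follows by conditioning on one eigenvalue.

The law $\mathbb P^z$ has weight $|w-z|^2\omega(w)$. It is therefore the determinantal process associated with the polynomials of degree less than $m$ that vanish at $z$. These form a hyperplane, so the corresponding Bernoulli means $\beta^z_j$ interlace the $\beta_j$. Hence
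$$0\le\sum_j\phi(\beta_j)-\sum_j\phi(\beta^z_j)\le1$$
for every increasing $\phi:[0,1]\to[0,1]$. Taking $\phi(\beta)=\beta e^\theta/(1-\beta+\beta e^\theta)$ gives the first part of (14). Taking $\phi(\beta)=\beta$ and $\phi(\beta)=\beta^2$ gives the second. ∎

Since $F(\lambda_p)\le u$ exactly when $\mathcal N_{A_u}\ge p$, we also have
$$\mathbb P\big[|F(\lambda_p)-p|>t\big]\le\sum_{u\in\{p-t,\,p+t\}\cap[0,m]}\mathbb P\big[|\mathcal N_{A_u}-u|\ge t\big].\tag{15}$$
From now on we write $\sigma=\sigma(A_p)$. By Lemma 10, (2) and (3),
$$c(q-1)^{1/4}\le\sigma\le\sqrt q,\qquad|\sigma(A_u)-\sigma|\le\sqrt{|u-p|}.\tag{16}$$

*Proof of Theorem 3.* We first claim that
$$f_p\le\frac{C\rho}{1+\sigma}.\tag{17}$$
Since $f_p\le\rho$, we may assume $\sigma\ge10$. Put $u=F(z)$, and consider $\mathcal N_{A_u}$ under $\mathbb P^z$, using (14) and (16). If $|u-p|\le\sigma^2/4$, its variance is at least $\sigma^2/4-1$, and Theorem 12(b) gives (17). Otherwise its variance is at most $C|u-p|$, while its mean differs from $p-1$ by at least $|u-p|-1$. Chebyshev's inequality then bounds the probability in (13) by $C/\sigma^2$. This proves (17), and the density bound follows from (16).

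For the tail bound, let $B=B(a,s)$. Let $q_0$ be a large constant and $c_1$ a small one. We distinguish two cases.

**(I)** Suppose that $q\ge q_0$ and $s^2\le c_1q$. Put $t=\nu(B)\le Cs^2$. If $t\le c\sigma$ with $c$ small, then (17) gives $\mathbb P[\lambda_p\notin B]\ge1/2$. We may thus assume that $t\ge c\sigma\ge1$.

Let $z$ be such that $u=F(z)$ satisfies $|u-p|\le t$, and write $\mathcal N=\mathcal N_{A_u}$. Then $\min\{u,m-u\}\ge q/2$. By Lemma 10, applied with $t+1$, and by (14), there is $\theta$ with
$$\mathbb E^z_\theta\mathcal N=p-1,\qquad|\theta|\le\theta_*:=C\left(\frac t{\sqrt q}+\frac{t^2}q\right).$$
The variance comparison in (5) holds for any Bernoulli sum. With (14) and (16), it gives $\operatorname{Var}^z_\theta(\mathcal N)\le Ce^{\theta_*}t^2$. Theorem 12(c) and Jensen's inequality now yield
$$\mathbb P^z[\mathcal N=p-1]=\mathbb P^z_\theta[\mathcal N=p-1]\;\mathbb E^ze^{\theta(\mathcal N-p+1)}\ge\frac ct\,e^{-\theta_*/2}e^{-\theta_*(t+1)}\ge\frac ct\,e^{-3\theta_*t}.$$
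The set $\{|F-p|\le t\}\setminus B$ has $\nu$-measure at least $t$. Integrating (13) over it gives
$$\mathbb P[\lambda_p\notin B]\ge ce^{-3\theta_*t}\ge c\exp[-C\Phi_q(s)].$$

**(II)** Suppose that $q<q_0$ or $s^2>c_1q$. Then $\Phi_q(s)\ge cs^4$, so it suffices to prove that $\mathbb P[\mathcal N_B=0]\ge ce^{-Cs^4}$.

If $B(a,3s)\not\subseteq D^+$ and $s\le\eta\sqrt m/8$, then $B$ lies at distance at least $\eta\sqrt m/2$ from $D$. Hence $\nu(B)\le Cs^2e^{-cm}$. This is at most $1/2$ when $s/\sqrt m$ is below a small constant, and the claim follows.

If $B(a,3s)\subseteq D^+$, tilt with $A=B^c$ and apply (8) to $B(z,2s)$ for $z\in B$. The density of $A$ in this disc is $3/4$. The average of $\rho_\theta$ over it is at most $C$, because $S_A(\theta)\le\nu(B)\le Cs^2$. So
$$\mathbb E_\theta\mathcal N_B\le Cs^2e^{Cs^2-3\theta/4}\le\tfrac12$$
for $\theta=C'(1+s^2)$ with $C'$ large. Consequently,
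$$\mathbb P[\mathcal N_B=0]=\mathbb P_\theta[\mathcal N_B=0]\;\mathbb Ee^{-\theta\mathcal N_B}\ge\tfrac12e^{-\theta\nu(B)}\ge ce^{-Cs^4}.\qquad∎$$

We now construct the order for Theorem 4. The Hilbert curve fills a square while running from one corner to an adjacent corner. Join four copies, one for each quadrant of $\Sigma$, running successively from $0$ to $i\sqrt m$, back to $0$, to $-i\sqrt m$, and back to $0$. For $k\ge1$, the resulting curve maps the intervals $J=[j4^{-k},(j+1)4^{-k}]$ onto the $4^k$ squares of the $k$th dyadic subdivision of $\Sigma$. We call these the intervals of *generation* $k$, and put $\ell_k=2^{-k}\sqrt m$.

Composing with $\psi$ gives a surjection $\gamma:[0,1]\to D$ with
$$\gamma(0)=\gamma(1)=0,\qquad|\gamma(x)-\gamma(y)|\le C\sqrt{m|x-y|}.$$
The *cells* $\gamma(J)$ of generation $k$ meet only along their boundaries. Each has area comparable to $\ell_k^2$ and boundary length at most $C\ell_k$.

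Let $\Pi$ be the nearest point projection onto $D$, and put
$$T(z)=\min\{x:\gamma(x)=\Pi z\}.$$
This function is lower semicontinuous. Order $\mathbb C$ by $T$, breaking ties by modulus; tied points lie on a single ray. The set $T^{-1}(J)$ contains the interior of $\gamma(J)$ and is contained in $\Pi^{-1}\gamma(J)$.

The function $G(x)=\nu\{T\le x\}$ is continuous, and $F=G\circ T$. Every interval contains an interval of some generation with at least one eighth of its length. Lemma 7(a) therefore gives $G(y)-G(x)\ge cm(y-x)$ for $x<y$. Hence $\hat\gamma=\gamma\circ G^{-1}$ satisfies
$$\hat\gamma(F(z))=\Pi z,\qquad|\hat\gamma(u)-\hat\gamma(u')|\le C\sqrt{|u-u'|}.\tag{18}$$
The predicted locations are $\tilde\lambda_p=\hat\gamma(p)$.

**Lemma 14.** *For this order, if $V\ge\max\{1,\min\{u,m-u\}\}$ and $0<t\le V$, then*
$$\mathbb P\big[|\mathcal N_{A_u}-u|\ge t\big]\le2\exp\left[-c\left(\frac{t^2}{\sqrt V}+\frac{t^3}V\right)\right].$$

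*Proof.* Write $A=A_u$, $x=G^{-1}(u)$ and $\Gamma_0=\gamma[0,x]\cap\gamma[x,1]$. Then $\partial A\subseteq\Pi^{-1}\Gamma_0$. We claim that, for $r>0$,
$$|\{z:\operatorname{dist}(z,\Gamma_0)\le r\}|\le C(r\sqrt V+r^2).\tag{19}$$
Suppose that $u\le m/2$, so that $mx\le CV$. Using the base four expansion of $x$, write $[0,x]$ as a union of at most three intervals of each generation $k$ with $r\le\ell_k\le\sqrt{mx}$, and a remainder whose image has diameter at most $Cr$. The set $\Gamma_0$ is covered by this image and the boundaries of the corresponding cells. The $r$-neighborhood of such a boundary has area at most $Cr\ell_k$, and summing over $k$ gives (19). If $u>m/2$, decompose $[x,1]$ instead.

Put $h(z)=\int|\mathbf 1_A(z)-\mathbf 1_A(w)|\,|K(z,w)|^2dw$. There is a set $\Gamma$, satisfying (19) in place of $\Gamma_0$, such that
$$h(z)\le Ce^{-c\operatorname{dist}(z,\Gamma)^2}.$$
Indeed, if $\min\{u,m-u\}\le cm$ with $c$ small, then (18) shows that $\Gamma_0$ and one of $A,A^c$ lie in $\frac12D$. We then take $\Gamma=\Gamma_0$ and use Lemma 7(b). Otherwise $V\ge cm$, and we take $\Gamma=\Gamma_0\cup\partial D$ and use Lemma 7(c).

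By (6), (7) and (19), for $\theta\ge1$,
$$|S_A(\pm\theta)|\le C\int\min\big\{1,e^{\theta-c\operatorname{dist}(z,\Gamma)^2}\big\}\,dz\le C(\sqrt{\theta V}+\theta).$$
At $\theta=1$, this and (5) give $\sigma(A)^2\le C\sqrt V$. Using (5) again for $\theta\le1$, we get
$$|S_A(\pm\theta)|\le C\sqrt V\min\{\theta,\sqrt\theta\},\qquad0\le\theta\le V.$$
For $\theta=c(t/\sqrt V+t^2/V)$ with $c$ small, the right side is at most $t/2$. Since $S_A$ is the derivative of the logarithmic moment generating function, $\log\mathbb Ee^{\pm\theta(\mathcal N_A-u)}\le\theta t/2$. Markov's inequality completes the proof. ∎

*Proof of Theorem 4.* Apply Lemma 14 in (15) with $V=q+t$ and $t=cs^2$. The resulting exponent is comparable to $\Phi_q(s)$. By (18),
$$\mathbb P\big[|\Pi\lambda_p-\tilde\lambda_p|\ge s\big]\le4\exp[-c\Phi_q(s)].\tag{20}$$
If $s\le d(\tilde\lambda_p)$, then $|\lambda_p-\tilde\lambda_p|\ge s$ implies $|\Pi\lambda_p-\tilde\lambda_p|\ge s$. This proves the first estimate.

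For any Borel set $E\subseteq D$, integration in polar coordinates gives
$$\int_{\Pi^{-1}E}e^{-cd(z)^2}\,dz\le C\operatorname{diam}E.\tag{21}$$
Suppose that $|\lambda_p-\tilde\lambda_p|\ge2s$ and the event in (20) fails. Then some eigenvalue lies in
$$\{z\notin D:|\Pi z-\tilde\lambda_p|<s,\ d(z)\ge s\}.$$
By Lemma 7(a) and (21), this set has $\nu$-measure at most $Cse^{-cs^2}$. Since $\Phi_q(2s)\le64\Phi_q(s)$, the second estimate follows.

The sets $\{p-1<F\le p\}$ are disjoint and have $\nu$-measure one. By (18), the $p$th of them projects to within distance $C$ of $\tilde\lambda_p$. So the number of indices with $d(\tilde\lambda_p)\le r$ is at most $\nu\{|z|\ge\sqrt m-r-C\}\le Cr\sqrt m$.

It remains to bound the maximum. Let $k_0$ be the largest integer with $\ell_{k_0}\ge1$, and let $Q=T^{-1}(J)$ with $J$ of generation $k\le k_0$. By (2), Lemma 7 and (21),
$$\nu(Q)\le C\ell_k^2,\qquad\sigma(Q)^2\le C\int_{\gamma(J)}e^{-c\operatorname{dist}(z,\partial\gamma(J))^2}dz+C\ell_k\le C\ell_k.$$
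Let $M_k$ be the maximum of $|\mathcal N_Q-\nu(Q)|$ over these $4^k$ sets. Theorem 12(a) and a union bound give $\mathbb EM_k\le C(\sqrt{k\ell_k}+k)$ for $k\ge1$.

If $x<1$ is a multiple of $4^{-k_0}$, then $[0,x]$ is a union of at most three intervals of each generation $1,\dots,k_0$. For other $x$ we use monotonicity, since consecutive multiples have $G$-values differing by at most $C$. Therefore
$$\mathbb E\sup_u|\mathcal N_{A_u}-u|\le C+3\sum_{k=1}^{k_0}\mathbb EM_k\le Cm^{1/4}.$$
At $u=F(\lambda_p)$ we have $\mathcal N_{A_u}=p$. Hence (18) gives $\mathbb E\max_p|\Pi\lambda_p-\tilde\lambda_p|^2\le Cm^{1/4}$. Finally, by Lemma 7(a),
$$\mathbb E\max_p|\lambda_p-\Pi\lambda_p|^2\le\left(\int_{D^c}d(z)^4\rho(z)\,dz\right)^{1/2}\le Cm^{1/4}.\qquad∎$$

*Proof of Corollary 5.* By the density bound in Theorem 3, $|\lambda_p-\mathbb E\lambda_p|\ge cq^{1/8}$ with probability at least $1/2$. This gives the lower bound. For the order of Theorem 4,
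$$\operatorname{Var}(\lambda_p)\le\mathbb E|\lambda_p-\tilde\lambda_p|^2\le C\int_0^\infty s\big(e^{-cs^4/\sqrt q}+e^{-cs^2}\big)\,ds\le Cq^{1/4}.\qquad∎$$

*Proof of Theorem 6.* Let $\xi$ be a standard real Gaussian variable. The density of $Z$ is $\frac2\pi\varphi(|z|^2)$, so $|Z|^2$ has the law of $|\xi|$. Given any sequence of orders, define
$$\tilde f(z)=\frac{\rho(z)}{\sigma}\,\varphi\left(\frac{F(z)-p}{\sigma}\right).$$
We claim that
$$\|f_p-\tilde f\|_{L^1}\to0.\tag{22}$$
By (16), $\sigma\to\infty$ and $\sigma=o(q)$. Fix $R$, and suppose that $u=F(z)$ satisfies $|u-p|\le R\sigma$. By (14) and (16), under $\mathbb P^z$ the count $\mathcal N_{A_u}$ has mean $u+O(1)$ and standard deviation $(1+o(1))\sigma$. Theorem 12(b) and (13) give $|f_p-\tilde f|=o(\rho/\sigma)$ uniformly on this set of $z$. The set has $\nu$-measure $2R\sigma$, and the integral of $\tilde f$ over it is $\mathbb P[|\xi|\le R]$. Both functions have total mass at most one, so (22) follows on letting $R\to\infty$.

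The function $F$ carries $\nu$ to Lebesgue measure on $[0,m]$, and $\varphi$ is symmetric and decreasing on $[0,\infty)$. Hence (22) implies
$$\mathbb P[\lambda_p\in B_m]\le\mathbb P\left[|\xi|\le\frac{\nu(B_m)}{2\sigma}\right]+o(1).$$
Use $\rho(z)\le L(z,z)$ for $|z|\le\sqrt m+m^{1/4}$, and Lemma 7(a) elsewhere. This gives $\sup\rho\le(1+o(1))/(\pi(1-\alpha))$. By Lemma 11,
$$2(1-\alpha)\sigma\ge(1-o(1))\kappa^2m^{1/4}.\tag{23}$$
Thus $\nu(B_m)/2\sigma\le r^2/\kappa^2+o(1)$, which proves the first assertion. Applying it to discs centered at $\mathbb E\lambda_p$ and using Fatou's lemma, we obtain
$$\liminf\, m^{-1/4}\operatorname{Var}(\lambda_p)\ge\kappa^2\,\mathbb E|\xi|=\frac{2(1-\alpha)}\pi\sqrt{I_\alpha(\tau)}.\tag{24}$$

We now construct orders that attain these bounds. Let $a_m=\sqrt m-m^{1/4}$ and $B=B(a_m,m^{1/6})$. By Lemma 7(a), $\rho\to1/(\pi(1-\alpha))$ uniformly on $B$.

Start with a set of $\nu$-measure $p$ that is asymptotically optimal in Lemma 11. Replace its intersection with $B$ by the lower half of $B$. Then restore the measure to $p$ by adding or deleting a set outside $B$, and call the result $A$. These changes have $\nu$-measure $O(m^{1/3})$. By (3), they alter the standard deviation by $O(m^{1/6})=o(m^{1/4})$, so $A$ is still asymptotically optimal.

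Place $A$ before $A^c$. Order $A$ by decreasing distance from $a_m$, order $A^c$ by increasing distance from $a_m$, and break ties by the argument of $z-a_m$. Then $A_p=A$ up to a $\nu$-null set, and (23) is an asymptotic equality. Uniformly on $B$,
$$\frac{|F(z)-p|}\sigma=(1+o(1))\frac{|z-a_m|^2}{2(1-\alpha)\sigma}=(1+o(1))\frac{|z-a_m|^2}{\kappa^2m^{1/4}},\tag{25}$$
while $|F-p|\ge cm^{1/3}$ outside $B$. For each fixed $y\in\mathbb C$, it follows that
$$m^{1/4}\tilde f(a_m+m^{1/8}y)\to\frac2{\pi\kappa^2}\,\varphi\left(\frac{|y|^2}{\kappa^2}\right).$$
The limit is the density of $\kappa Z$. Convergence in total variation follows from (22) and Scheffé's lemma.

Finally, (15), (16) and Theorem 12(a) give
$$\mathbb P\big[|F(\lambda_p)-p|>t\big]\le4\exp\left[-\frac{ct^2}{\sigma^2+t}\right].$$
By (25), the variables $m^{-1/4}|\lambda_p-a_m|^2\mathbf 1_B(\lambda_p)$ are therefore uniformly integrable. The same bound gives $\mathbb P[\lambda_p\notin B]\le Ce^{-cm^{1/6}}$. Since $\mathbb E|\lambda_p-a_m|^4\le\int|z-a_m|^4\,d\nu\le Cm^3$, the event $\lambda_p\notin B$ contributes $o(1)$ to the second moment. Hence $m^{-1/4}\,\mathbb E|\lambda_p-a_m|^2\to\kappa^2\,\mathbb E|\xi|$, which matches (24). ∎
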